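\documentclass[a4paper,10pt,notitlepage]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[UKenglish]{babel}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}

\title{Identifiability in a percolation model with colouring and arbitrarily dependent edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The vertices of a lattice are seeded independently with $n_c$ colours, and each colour spreads over the open cluster of its seed. Only the final colours are observed. We ask how many colours are needed to recover the seeding rates and the law of the finite clusters when the open edges have an unknown and arbitrary stationary law.

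On the triangular and square lattices the answer is two. One colour fails at every seeding rate, two colours suffice if the product of their rates is at least $1/2$, and three suffice at all rates. We obtain an estimator that is consistent uniformly over all edge configurations. The proof combines the four colour theorem with the absence of planar site percolation at density $1/2$. Planarity is essential: on the cubic lattice, and on the square lattice with both diagonals, no number of colours determines even the cluster size distribution.
\end{abstract}

\section{Percolation with colouring under an arbitrary edge law}\label{s:intro}

Unless stated otherwise, $L$ is the square lattice on $\Z^2$ or the triangular lattice, which has the additional edges in the directions $\pm(1,1)$. An edge configuration $\xi$ declares each edge open or closed. A \emph{cluster} is a class of vertices joined by open paths, and $C(i)$ is the cluster of~$i$. The words \emph{connected} and \emph{component} refer to all lattice edges, whatever their state. For $I\subset L$, the set of vertices outside $I$ with a neighbour in $I$ is denoted by $\Delta I$, and $n_I:=|I|$.

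Let $\lambda=(\lambda_1,\dots,\lambda_{n_c})\in(0,1)^{n_c}$. Each vertex is seeded with colour $\ell$ with probability $\lambda_\ell$, independently over vertices and colours and independently of~$\xi$. The \emph{type} $Y_i\subseteq\{1,\dots,n_c\}$ of vertex $i$ is the set of colours seeded somewhere in $C(i)$. We call $Y=(Y_i)_{i\in L}$ the \emph{picture}. Given $\xi$, distinct clusters have independent types, and a cluster of size $m$ has type $t$ with probability
\[
\nu_m(t):=\prod_{\ell\in t}\gamma_\ell(m)\prod_{\ell\notin t}\big(1-\gamma_\ell(m)\big),\qquad \gamma_\ell(m):=1-(1-\lambda_\ell)^m .
\]
An infinite cluster almost surely has the \emph{full} type $\{1,\dots,n_c\}$.

Beck and M\'elyk\'uti~\cite{BM} introduced this model to describe leaks between the wells of a digital PCR plate. They take $\xi$ to be subcritical Bernoulli percolation and, assuming identifiability, estimate its parameter and $\lambda$ consistently. They also expect real leaks to be correlated. Our question is whether a model for the leaks is needed at all.

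Let $\cM$ be the set of all translation invariant probability measures on edge configurations. A \emph{pattern} $\cC$ is a nonempty finite family of disjoint, finite, connected vertex sets. The event that all its members are clusters is denoted by $[\cC]$; it depends on finitely many edges. We say that $Q,Q'\in\cM$ have the same \emph{cluster law} if $Q[\cC]=Q'[\cC]$ for every pattern. Equivalently, the collection of finite clusters has the same distribution under both measures. The law of the picture depends on $Q$ only through its cluster law, so this is the most that one can recover.

The obstacle is that a cluster which leaves a window of observation has an unknown size, and hence an unknown colour distribution. Our answer has four ingredients.

First, the four colour theorem shows that four types separate the partitions of a finite planar region, provided that the region is known to be a union of clusters (Section~\ref{s:4ct}).

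Second, a theorem of Glazman, Harel and Zelesko~\cite{GHZ} shows that the picture itself marks out such regions, using any set of types that has probability at most $1/2$ for every cluster size (Section~\ref{s:perc}). With three colours there is a set of four such types. These facts give identifiability in Section~\ref{s:ident}.

Third, compactness and concentration turn identifiability into uniform consistency (Section~\ref{s:cons}).

Fourth, algebraic relations between deformed power sums yield the counterexamples (Section~\ref{s:neg}). Related work is discussed in Section~\ref{s:disc}.

\section{Main results and a method of moments}\label{s:main}

Call $\lambda$ \emph{admissible} if $n_c\ge3$, or if $n_c=2$ and $\lambda_1\lambda_2\ge1/2$.

\begin{thm}\label{th:main}
Let $\lambda$ be admissible and $Q,Q'\in\cM$. If $(\lambda,Q)$ and $(\lambda',Q')$ give the same law of the picture, then $Q$ and $Q'$ have the same cluster law. Moreover $\lambda=\lambda'$, unless all clusters are infinite $Q$-almost surely.
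\end{thm}

No ergodicity, mixing or tail condition is imposed, and infinite clusters are allowed. For two colours with general rates we have the following.

\begin{thm}\label{th:two}
For $n_c=2$ and any $\lambda\in(0,1)^2$, the conclusions of Theorem~\ref{th:main} hold for every $(\lambda',Q')$ under either of these conditions:
\begin{enumerate}
\item[(i)] $Q$ is finitely dependent;
\item[(ii)] for some type $t$, all components of $\{i\ |\ Y_i\ne t\}$ are almost surely finite.
\end{enumerate}
\end{thm}

By (i), two colours distinguish the Bernoulli model of~\cite{BM} from every stationary model with a different cluster law. This is false with one colour, and it is false with any number of colours once the second diagonal is added to the triangular lattice.

\begin{thm}\label{th:neg}
Suppose that either
\begin{enumerate}
\item[(a)] $n_c=1$ and $L$ is the square or the triangular lattice, or
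\item[(b)] $n_c$ is arbitrary and $L$ is the cubic lattice or the square lattice with both diagonals.
\end{enumerate}
Let $Q$ be Bernoulli bond percolation with parameter $\mu\in(0,1)$, and let $\lambda\in(0,1)^{n_c}$. There is a finitely dependent $Q'\in\cM$ such that $(\lambda,Q)$ and $(\lambda,Q')$ give the same law of the picture, but different distributions of $|C(0)|$.
\end{thm}

For estimation from a single finite plate, the edges need not be random. Let $I\subset L$ be finite and let $\xi$ be any configuration whose open edges have both endpoints in~$I$. The data is $(Y_i)_{i\in I}$. Our targets are $\lambda$ and the pattern frequencies
\[
\varphi_I(\cC):=\frac1{n_I}\,\big|\{i\in I\ |\ \xi\in[\cC+i]\}\big|.
\]
Enumerate all pairs $(B_j,y_j)$, $j\ge1$, of a finite set $B_j\subset L$ and an assignment $y_j$ of types to it. The empirical and theoretical moments are
\begin{align*}
K_j&:=\frac1{n_I}\,\big|\{i\in I\ |\ i+B_j\subseteq I,\ Y_{i+\cdot}=y_j\text{ on }B_j\}\big|,\\
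k_j(\lambda,Q)&:=\P_{\lambda,Q}(Y=y_j\text{ on }B_j).
\end{align*}
Fix a compact set $\Theta$ of admissible vectors, and let $(\hat\lambda,\hat Q)$ be any minimiser over $\Theta\times\cM$ of
\[
\alpha(\lambda,Q):=\sum_{j\ge1}2^{-j}\big(K_j-k_j(\lambda,Q)\big)^2 .
\]
We check in Section~\ref{s:cons} that a minimiser exists.

\begin{thm}\label{th:est}
For every pattern $\cC$ and $\varepsilon>0$, there are $\eta,c_1,c_2>0$ such that, for every finite $I$ with $|\Delta I|\le\eta n_I$, every $\lambda\in\Theta$ and every configuration $\xi$ on~$I$,
\[
\P\big(|\hat Q[\cC]-\varphi_I(\cC)|>\varepsilon\big)\le c_1\mathrm e^{-c_2n_I}.
\]
If at least $\varepsilon n_I$ vertices of $I$ lie in clusters of size at most $1/\varepsilon$, then $\P(|\hat\lambda-\lambda|>\varepsilon)$ obeys the same bound.
\end{thm}

By the Borel--Cantelli lemma, the error in each pattern frequency tends to zero almost surely along any strictly increasing sequence of plates with $|\Delta I|/n_I\to0$, however the edges are chosen before seeding.

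\section{Linear independence from the four colour theorem}\label{s:4ct}

The four colour theorem~\cite{AH,RSST} states that the vertices of a finite, loopless planar graph can be labelled with four symbols so that adjacent vertices get different symbols. We call a partition of the vertices of a graph \emph{connected} if each block induces a connected subgraph.

\begin{lem}\label{l:4ct}
Let $G$ be a finite planar graph with vertex set $V$, and let $T$ be a set of four symbols. Let $\mathcal Y$ be either $T^V$, or $\{y\in T^V\ |\ y_o=t\}$ for a fixed vertex $o$ and symbol~$t$. For each $\pi$ in some set of connected partitions of $V$, let $w_\pi:\mathcal Y\to\mathbb R$ be nonzero exactly at those $y$ that are constant on every block of~$\pi$. Then the functions $w_\pi$ are linearly independent.
\end{lem}

\begin{proof}
Suppose that $\sum_\pi c_\pi w_\pi=0$ is a nontrivial relation. Among the partitions with $c_\pi\neq0$, choose one, $\pi_0$, with the greatest number of blocks. Contracting its blocks and deleting loops gives a planar graph. Hence some $y\in T^V$ is constant on the blocks of $\pi_0$ and differs on adjacent blocks. After a permutation of the symbols, $y\in\mathcal Y$.

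A connected set on which $y$ is constant lies within one block of $\pi_0$. So $w_\pi(y)\ne0$ forces $\pi$ to refine $\pi_0$. A proper refinement has more blocks and therefore has coefficient zero. The relation at $y$ reads $c_{\pi_0}w_{\pi_0}(y)=0$, a contradiction.
\end{proof}

\section{Absence of percolation for a set of types}\label{s:perc}

We use the following special case of \cite[Theorem~1]{GHZ}.

\begin{thm}[Glazman, Harel and Zelesko]\label{th:GHZ}
On an infinite, connected, locally finite planar graph, Bernoulli site percolation with parameter $1/2$ has either almost surely no infinite component or almost surely infinitely many.
\end{thm}

\begin{prop}\label{p:finite}
Let $Q\in\cM$. Let $T$ be a set of types that does not contain the full type and satisfies $\nu_m(T)\le1/2$ for every $m\ge1$. Then almost surely all components of $\{i\ |\ Y_i\in T\}$ are finite.
\end{prop}

When all clusters are finite, this follows from \cite[Corollary~1.2]{GHZ}. The same reasoning accommodates infinite clusters, and we include it.

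\begin{proof}
Given $\xi$, select each finite cluster independently with probability $1/2$, and let $Z\subseteq L$ be the union of the selected clusters. The law of $Z$ is translation invariant. Given $\xi$, the set $Z$ stochastically dominates $\{i\ |\ Y_i\in T\}$, so it suffices to treat~$Z$.

Let $\Gamma$ be the graph whose vertices are the finite clusters, two of them being adjacent if a lattice edge joins them. It is planar and locally finite, and the selection is Bernoulli site percolation on it. Suppose that $Z$ has an infinite component with positive probability. Apply Theorem~\ref{th:GHZ} to the components of $\Gamma$, conditionally on~$\xi$. With positive probability, some component of $\Gamma$ contains three infinite components of selected clusters.

Some finite connected set of vertices of $\Gamma$ then meets all three. Whatever the other selections are, all its members are selected with positive conditional probability. There are only countably many finite subsets of $L$. Hence there is a deterministic finite connected set $W\subset L$ that has the following property with positive probability: $W\subseteq Z$, and removing $W$ from its component of $Z$ leaves at least three infinite components.

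This contradicts the counting argument of Burton and Keane~\cite{BK}. Place order $n^2$ disjoint translates of $W$ in a box of side~$n$. After contracting each translate that has the property to a single vertex, these vertices are trifurcations, so there are at most $\mathcal O(n)$ of them. By translation invariance, their expected number is of order $n^2$.
\end{proof}

\section{Identifiability}\label{s:ident}

The picture is almost surely full everywhere if and only if there are almost surely no finite clusters. In that case $Q[\cC]=Q'[\cC]=0$ for every pattern, and there is nothing to prove. In this section we therefore assume that finite clusters occur with positive probability.

\subsection{The seeding rates}

\begin{lem}\label{l:rates}
If $n_c\ge2$, then the law of the picture determines $\lambda$.
\end{lem}

\begin{proof}
For a finite nonempty set $A$, let $E_A$ be the event that no vertex of $A$ and every vertex of $\Delta A$ has the full type. On $E_A$, the set $A$ is a union of clusters. Let $m$ be the least size of a set that is a cluster with positive probability. Then $\P(E_A)=0$ if $|A|<m$, while $\P(E_A)>0$ for some $A$ of size~$m$. Thus $m$ and such an $A$ can be read off from the law of the picture.

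On $E_A$, this set is almost surely a single cluster. For every type $t$ other than the full type,
\[
\P(Y=t\text{ on }A,\ Y\text{ full on }\Delta A)=\nu_m(t)\,\P(A\text{ is a cluster},\ Y\text{ full on }\Delta A),
\]
and the last factor is positive. Since $n_c\ge2$, we may take both $t=\{\ell\}$ and $t=\emptyset$. The ratio of the two probabilities is $(1-\lambda_\ell)^{-m}-1$, which determines $\lambda_\ell$.
\end{proof}

From now on, the distributions $\nu_m$ may be regarded as known.

\subsection{Three or more colours}

\begin{proof}[Proof of Theorem~\ref{th:main} for $n_c\ge3$]
Discard all but three colours, and number these so that $\lambda_1\le\lambda_2\le\lambda_3$. Call a vertex \emph{marked} if its type belongs to
\[
T:=\big\{\{1\},\{2\},\{1,2\},\{1,3\}\big\}.
\]
The other four types are $\emptyset$, $\{3\}$, $\{2,3\}$ and $\{1,2,3\}$. For every $m$, the numbers $\gamma_\ell=\gamma_\ell(m)$ satisfy $\gamma_1\le\gamma_2\le\gamma_3$, so
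\[
1-\nu_m(T)=(1-\gamma_1)(1-\gamma_2)+\gamma_2\gamma_3\ge(1-\gamma_2)^2+\gamma_2^2\ge\frac12 .
\]
By Proposition~\ref{p:finite}, all components of marked vertices are finite.

For a finite set $U\subset L$ and a connected partition $\pi$ of $U$, let
\[
a_U(\pi):=\P\big(\xi\in[\pi],\text{ no vertex of }\Delta U\text{ is marked}\big).
\]
For $y\in T^U$, let $w_\pi(y):=\prod_{D\in\pi}\nu_{|D|}(y_D)$ if $y$ has a constant value $y_D$ on each block $D$, and let $w_\pi(y):=0$ otherwise. If all of $U$ and none of $\Delta U$ is marked, then $U$ is a union of clusters. Given $\xi$, their types are independent of the picture outside~$U$. Consequently,
\[
\P\big(Y=y\text{ on }U,\text{ no vertex of }\Delta U\text{ is marked}\big)=\sum_\pi a_U(\pi)\,w_\pi(y),\qquad y\in T^U .
\]
By Lemma~\ref{l:4ct}, the law of the picture determines every $a_U(\pi)$.

Let $\cC$ be a pattern with union~$A$. When all of $A$ is marked, the union $U$ of the marked components that meet $A$ is finite. Decompose the event that $[\cC]$ occurs and $A$ is marked according to $U$ and its partition into clusters. This gives
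\[
Q[\cC]\prod_{C\in\cC}\nu_{|C|}(T)=\sum_U\ \sum_{\pi\supseteq\cC}a_U(\pi)\prod_{D\in\pi}\nu_{|D|}(T),
\]
where $U$ ranges over the finite supersets of $A$ all of whose components meet~$A$. The right-hand side is determined by the law of the picture, and the product on the left is known and positive.
\end{proof}

\subsection{Two colours}

With two colours there are only four types, so one of them must serve both inside a region and on its boundary. For a finite set $\Lambda$, let $\Pi_\Lambda$ be the possibly empty family of clusters contained in~$\Lambda$.

\begin{lem}\label{l:ring}
Let $n_c=2$, let $t$ be a type, and let $\Lambda$ be a finite set with connected complement. The law of the picture determines
\[
b_\Lambda(\pi):=\P(\Pi_\Lambda=\pi,\ Y=t\text{ on }\Delta\Lambda)
\]
for every possible value $\pi$ of $\Pi_\Lambda$.
\end{lem}

\begin{proof}
Contract $L\setminus\Lambda$ to a single vertex $o$, which gives a finite planar graph. Add to $\pi$ a block consisting of $o$ and the vertices of $\Lambda$ not covered by~$\pi$. Each of these vertices has an open path to $\Delta\Lambda$, so the resulting partition is connected.

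For an assignment $y$ of types to $\Lambda$, let $w_\pi(y):=\prod_{D\in\pi}\nu_{|D|}(y_D)$ if $y$ is constant on the members of $\pi$ and equals $t$ on the uncovered vertices. Let $w_\pi(y):=0$ otherwise. Then
\begin{equation}\label{e:joint}
\P(\Pi_\Lambda=\pi,\ Y=y\text{ on }\Lambda,\ Y=t\text{ on }\Delta\Lambda)=b_\Lambda(\pi)\,w_\pi(y).
\end{equation}
Sum over $\pi$ and apply Lemma~\ref{l:4ct} with $y_o=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
By Lemma~\ref{l:rates}, $\lambda=\lambda'$.

(i) Let $\Lambda$ be a box of side $n$ and let $t$ be the full type. Independently of $\xi$, every vertex of $\Delta\Lambda$ is seeded with both colours with probability $(\lambda_1\lambda_2)^{|\Delta\Lambda|}$. As $b_\Lambda$ is the same in the two models,
\begin{equation}\label{e:surface}
(\lambda_1\lambda_2)^{|\Delta\Lambda|}\,Q'(\Pi_\Lambda=\pi)\le b_\Lambda(\pi)\le Q(\Pi_\Lambda=\pi).
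\end{equation}
Suppose that $|Q'[\cC]-Q[\cC]|=3\varepsilon>0$. Let $F_n\in[0,1]$ be the number of translates of $\cC$ contained in $\Pi_\Lambda$, divided by $n^2$, and let $E_n:=\{|F_n-Q[\cC]|>\varepsilon\}$. The mean of $F_n$ under $Q'$ tends to $Q'[\cC]$, so $Q'(E_n)\ge\varepsilon$ for large~$n$.

Under $Q$, the indicators counted by $F_n$ split into a bounded number of classes, each consisting of independent variables. Hoeffding's inequality gives $Q(E_n)\le\mathrm e^{-cn^2}$ for some $c>0$ and all large~$n$. Since $E_n$ is determined by $\Pi_\Lambda$ and $|\Delta\Lambda|=\mathcal O(n)$, this contradicts~\eqref{e:surface}.

(ii) The hypothesis concerns only the picture, so it holds in both models. Let $\cC$ be a pattern with union $A$, and suppose that no vertex of $A$ has type~$t$. The union $U$ of the components of $\{i\ |\ Y_i\ne t\}$ that meet $A$ is finite. Let $\Lambda(Y)$ be the complement of the unique infinite component of $L\setminus U$. This is a finite superset of $A$ with connected complement. Moreover $\Delta\Lambda(Y)\subseteq\Delta U$, so $Y=t$ on $\Delta\Lambda(Y)$.

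Conversely, if $\Lambda\supseteq A$ and $Y=t$ on $\Delta\Lambda$, then $U$ is determined by the picture on~$\Lambda$. Hence the event that $A$ avoids type $t$ and $\Lambda(Y)=\Lambda$ has the form $\{Y=t\text{ on }\Delta\Lambda,\ Y|_\Lambda\in\mathcal Y_\Lambda\}$ for a deterministic set $\mathcal Y_\Lambda$. By~\eqref{e:joint},
\[
Q[\cC]\prod_{C\in\cC}\big(1-\nu_{|C|}(t)\big)=\sum_\Lambda\ \sum_{\pi\supseteq\cC}b_\Lambda(\pi)\sum_{y\in\mathcal Y_\Lambda}w_\pi(y),
\]
where $\Lambda$ ranges over the finite supersets of $A$ with connected complement. Lemma~\ref{l:ring} shows that this determines $Q[\cC]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} for $n_c=2$]
A cluster of any size has the full type with probability at least $\lambda_1\lambda_2\ge1/2$. Proposition~\ref{p:finite}, applied to the other three types, gives condition~(ii) of Theorem~\ref{th:two}.
\end{proof}

\section{Uniform consistency of the estimator}\label{s:cons}

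Let $N_r(i)$ be the set of vertices reached from $i$ by open paths of length at most $r$, and let $Y^{(r)}_i$ be the set of colours seeded in $N_r(i)$. Call $i$ \emph{$r$-bad} if $|N_r(i)|>r$ and $Y_i^{(r)}$ is not full. Only $r$-bad vertices can have $Y_i\neq Y_i^{(r)}$. For every $\xi$ and $\lambda\in\Theta$,
\begin{equation}\label{e:bad}
\P_\lambda(i\text{ is $r$-bad}\mid\xi)\le\delta_r:=n_c(1-\lambda_{\min})^r,
\end{equation}
where $\lambda_{\min}>0$ is the least coordinate occurring in~$\Theta$.

It follows that $\P_\lambda(Y=y_j\text{ on }B_j\mid\xi)$ is a uniform limit of continuous functions of $(\lambda,\xi)$. Therefore $k_j(\lambda,Q)$ is jointly continuous in $\lambda\in\Theta$ and in the probability measure $Q$, translation invariant or not, with the weak topology. As $\Theta\times\cM$ is compact, $\alpha$ attains its minimum.

\begin{lem}\label{l:conc}
For every $j$ and $\eta>0$, there is $c>0$ such that $\P(|K_j-\E K_j|>\eta)\le3\mathrm e^{-cn_I}$ for all $I$, $\xi$ and $\lambda\in\Theta$.
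\end{lem}

\begin{proof}
Choose $r$ with $|B_j|\delta_r\le\eta/4$. Define $K_j^{(r)}$ like $K_j$, with $Y^{(r)}$ in place of~$Y$. Let $\beta$ be $|B_j|$ times the fraction of vertices of $I$ that are $r$-bad. Then $|K_j-K_j^{(r)}|\le\beta$, and $\E\beta\le\eta/4$ by~\eqref{e:bad}.

Changing the seeds at one vertex changes $K_j^{(r)}$ and $\beta$ by $\mathcal O(1/n_I)$, with a constant depending only on $j$ and~$r$. By the bounded differences inequality~\cite{McD}, outside an event of probability at most $3\mathrm e^{-cn_I}$ we have $|K_j^{(r)}-\E K_j^{(r)}|\le\eta/4$ and $\beta\le\eta/2$. These imply $|K_j-\E K_j|\le\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:est}]
We claim that there is an integer $N$ for which the conditions
\begin{equation}\label{e:good}
|\Delta I|\le n_I/N,\qquad |K_j-\E K_j|\le1/N\quad\text{for all }j\le N
\end{equation}
imply $|\hat Q[\cC]-\varphi_I(\cC)|\le\varepsilon$, and also $|\hat\lambda-\lambda|\le\varepsilon$ under the additional assumption on small clusters. Together with Lemma~\ref{l:conc}, this proves the theorem.

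If the claim fails, choose for every $N$ a plate $I$, a configuration $\xi$, a vector $\lambda$, a picture and a minimiser that satisfy~\eqref{e:good} but violate the conclusion. Let $Q_N$ be the law of $\xi$ translated by $-i$, where $i$ is uniform in~$I$. Then $\varphi_I(\cC)=Q_N[\cC]$. Along a subsequence,
\[
(\lambda,Q_N)\to(\lambda^*,Q^*),\qquad(\hat\lambda,\hat Q)\to(\lambda',Q')\in\Theta\times\cM .
\]
Since $|\Delta I|/n_I\to0$, the measure $Q^*$ is translation invariant.

For fixed $j$, only $\mathcal O(|\Delta I|)$ vertices $i\in I$ have $i+B_j\not\subseteq I$. Hence $\E K_j-k_j(\lambda,Q_N)\to0$, and~\eqref{e:good} gives $K_j\to k_j(\lambda^*,Q^*)$. Consequently
\[
\alpha(\hat\lambda,\hat Q)\le\alpha(\lambda^*,Q^*)\to0,
\]
and $k_j(\lambda',Q')=k_j(\lambda^*,Q^*)$ for every~$j$. The two limits thus give the same law of the picture. By Theorem~\ref{th:main}, $Q'[\cC]=Q^*[\cC]$, so $\hat Q[\cC]-\varphi_I(\cC)\to0$.

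For all large $N$ in the subsequence, it must therefore be the conclusion about $\hat\lambda$ that fails. In particular $Q_N(|C(0)|\le1/\varepsilon)\ge\varepsilon$. This event depends on finitely many edges, so $Q^*$ has finite clusters with positive probability. Theorem~\ref{th:main} now gives $\lambda'=\lambda^*$, a contradiction.
\end{proof}

\section{Non-identifiability for one colour and for non-planar lattices}\label{s:neg}

Suppose that $V_1,\dots,V_n$ are disjoint, connected vertex sets of a common size $b\ge2$, any two of which are joined by a lattice edge. Every partition $\sigma$ of $\{1,\dots,n\}$ can then be realised by the clusters $\bigcup_{i\in S}V_i$, $S\in\sigma$. Let $M_\sigma$ be the resulting law of the types of $V_1,\dots,V_n$, and let $n_j(\sigma)$ be the number of blocks of $\sigma$ of size~$j$.

\begin{lem}\label{l:kernel}
In both cases of Theorem~\ref{th:neg}, there are such sets and real numbers $d_\sigma$ for which
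\[
\sum_\sigma d_\sigma M_\sigma=0,\qquad\text{but}\qquad\sum_\sigma d_\sigma n_j(\sigma)\ne0\quad\text{for some }j.
\]
\end{lem}

\begin{proof}
Introduce a variable $s_t$ for each type. Put $x_\ell:=(1-\lambda_\ell)^b$ and $u_t:=s_t\prod_{\ell\notin t}x_\ell$, and define
\begin{equation}\label{e:pj}
p_j:=\sum_t\nu_{bj}(t)\,s_t^j=\sum_tu_t^j\prod_{\ell\in t}(1-x_\ell^j).
\end{equation}
Under $M_\sigma$, the numbers of sets $V_i$ of the various types have the generating function $p_\kappa:=\prod_{S\in\sigma}p_{|S|}$. It depends only on the integer partition $\kappa$ of $n$ formed by the block sizes. A permutation invariant signed measure on sequences of types is determined by this generating function. It therefore suffices to find a relation
\begin{equation}\label{e:rel}
\sum_\kappa e_\kappa p_\kappa=0\qquad\text{with}\qquad\sum_\kappa e_\kappa n_j(\kappa)\ne0\quad\text{for some }j,
\end{equation}
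and to spread each $e_\kappa$ evenly over the partitions $\sigma$ with block sizes~$\kappa$.

(a) Take $n=b=4$. In a $4\times4$ box, let $V_1$ be the central $2\times2$ block, and cut the surrounding cycle of twelve vertices into three arcs $V_2,V_3,V_4$ of four vertices each.

The five quartic forms $p_1^4$, $p_1^2p_2$, $p_2^2$, $p_1p_3$, $p_4$ in $(s_\emptyset,s_{\{1\}})$ all take the value $1$ at both $(1,1)$ and $(1/x_1,0)$. They thus lie in a hyperplane of the five-dimensional space of binary quartic forms, and satisfy a nontrivial linear relation. Suppose that $\sum_\kappa e_\kappa n_j(\kappa)=0$ for all~$j$. Taking $j=4,3,2,1$ in turn gives
\[
e_4=e_{31}=0,\qquad e_{211}=-2e_{22},\qquad e_{1111}=e_{22}.
\]
The relation is then $(p_2-p_1^2)^2=0$. This is false, because $p_1^2$ has a mixed term and $p_2$ does not. So~\eqref{e:rel} holds.

(b) We need an $n$ that works for all large~$b$. We adapt the finite generation argument for deformed power sums in~\cite{SV}, treating $x=(x_1,\dots,x_{n_c})$ as indeterminates on the right-hand side of~\eqref{e:pj}. Let $q:=2^{n_c}$ be the number of variables $u_t$. Let $\mathcal R$ be the Noetherian ring of real rational functions of $x$ whose denominators do not vanish at $x=0$.

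At $x=0$, the $p_j$ are the ordinary power sums. The first $q$ of them generate the same ideal as the elementary symmetric polynomials. This ideal contains every $u_t^q$, and hence every form of degree $q^2$. Consider the $\mathcal R$-linear map
\[
(g_1,\dots,g_q)\mapsto\sum_{j=1}^qg_jp_j,
\]
where $g_j\in\mathcal R[u]$ is a form of degree $q^2-j$. At $x=0$ it maps onto the forms of degree $q^2$. So one of its maximal minors is invertible in $\mathcal R$, and it is onto over $\mathcal R$ as well. By induction on the degree, the monomials of degree less than $q^2$ generate $\mathcal R[u]$ as a module over $\mathcal A:=\mathcal R[p_1,\dots,p_q]$.

Since $\mathcal A$ is Noetherian, the increasing chain of submodules $\mathcal Ap_1+\dots+\mathcal Ap_j$ stabilises. For some $n>q$, therefore, $p_n\in\mathcal Ap_1+\dots+\mathcal Ap_{n-1}$. Taking homogeneous parts of degree $n$ expresses $p_n$ as an $\mathcal R$-linear combination of the $p_\kappa$ with $\kappa\neq(n)$. The finitely many denominators are nonzero near $x=0$. For all large $b$ we may thus substitute $x_\ell=(1-\lambda_\ell)^b$, and we obtain~\eqref{e:rel} with $j=n$.

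It remains to find the sets. Both lattices contain the two-layer lattice $\Z^2\times\{0,1\}$ as a subgraph. For the square lattice with both diagonals, an embedding is $(i,k,h)\mapsto(i+k+h,\,i-k)$. For $m\ge n$, the sets
\[
V_i:=\{(i,k,0)\ |\ 1\le k\le m\}\cup\{(k,i,1)\ |\ 1\le k\le m\},\qquad1\le i\le n,
\]
are disjoint and connected, and $(i,k,0)\in V_i$ is adjacent to $(i,k,1)\in V_k$. Their common size $b=2m$ is as large as we wish.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
For a box $B$, let its \emph{shell} be the set of its vertices with some extreme coordinate, and let $B^\circ$ be the rest. Choose $B$ so that $B^\circ$ contains the sets of Lemma~\ref{l:kernel}. Let $\xi_\sigma$ be a configuration of the edges within $B^\circ$ that realises $\sigma$ and leaves all other vertices isolated. Let $\rho$ be Bernoulli percolation with parameter $\mu$ on these edges, and put
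\[
\rho':=\rho+\varepsilon\sum_\sigma d_\sigma\delta_{\xi_\sigma}.
\]
Taking total masses in Lemma~\ref{l:kernel} gives $\sum_\sigma d_\sigma=0$. As $\rho$ has full support, $\rho'$ is a probability measure for small $\varepsilon>0$. By the lemma, $\rho$ and $\rho'$ give the same law of the picture on $B^\circ$.

Sample $\xi$ from $Q$, and call a translate of $B$ \emph{framed} if its shell is a cluster. This has positive probability. Distinct framed boxes are disjoint, because the shells of two intersecting translates of $B$ intersect. The interior of a framed box is a union of clusters. Changing the edges within this interior does not alter the set of framed boxes, since no translate of the shell fits into it. Hence, given the framed boxes and all edges not within their interiors, the interior configurations are independent with law~$\rho$.

Resample these interiors independently from $\rho'$, and let $Q'$ be the law of the result. It is a translation invariant, finite range function of independent variables, so $Q'\in\cM$ is finitely dependent. The law of the picture has not changed. For the $j$ of Lemma~\ref{l:kernel}, summing over the translates of $B^\circ$ that contain the origin gives
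\[
Q'(|C(0)|=bj)-Q(|C(0)|=bj)=Q(B\text{ is framed})\;bj\,\varepsilon\sum_\sigma d_\sigma n_j(\sigma)\neq0.\qedhere
\]
\end{proof}

\section{Discussion and open problems}\label{s:disc}

The experiment behind~\cite{BM} uses three DNA species on the triangular lattice, so Theorems \ref{th:main} and~\ref{th:est} apply at all concentrations. The assumptions that remain are independent and homogeneous seeding, and leaks that are symmetric, join adjacent wells and do not depend on the seeds.

For the number of insulated wells, which is of interest in~\cite{BM}, there is also an explicit unbiased estimator when $\lambda$ is known. Let $T_i$ be the set of types absent from the neighbours of~$i$. It is nonempty, as there are eight types and at most six neighbours. If $i$ is isolated, its type is independent of $T_i$, and otherwise $Y_i\notin T_i$. Given $\xi$, the variable $\chi_{\{Y_i\in T_i\}}/\nu_1(T_i)$ therefore has mean $\chi_{\{|C(i)|=1\}}$. With enough colours this works on any lattice of bounded degree. Theorem~\ref{th:neg} shows that it has no counterpart for all cluster sizes on the cubic lattice.

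The closest earlier results that we know concern divide and colour models~\cite{H,ST}, in which the colour distribution of a cluster does not depend on its size. Steif and Tykesson \cite[Theorem~2.1]{ST} determined when a random partition of $n$ points can be recovered from a two-valued colouring, and showed that recovery fails for $n\ge4$. Case~(a) of Lemma~\ref{l:kernel} is an analogue of their exchangeable example on four points. Cutting a planar map into finite pieces by fair site percolation, and applying the four colour theorem to the pieces, appears in the construction of invariant proper colourings by Angel, Benjamini, Gurel-Gurevich, Meyerovitch and Peled~\cite{ABGMP}. In our problem the map is hidden, and both the cutting and the four symbols must come from the observed types. We are not aware of an earlier identifiability theorem for percolation with colouring under a general edge law.

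Two questions remain open. We have not determined whether two colours identify every $Q\in\cM$ when $\lambda_1\lambda_2<1/2$. In a counterexample, the complement of each of the four types would percolate with positive probability. By~\eqref{e:surface}, whose derivation does not use finite dependence, the two laws of the clusters in a box would also agree up to a factor exponential in its perimeter. Secondly, the constants in Theorem~\ref{th:est} come from compactness. We do not know the optimal dependence of the error on $n_I$, or whether an efficiently computable estimator attains it.

\end{document}
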